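\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\Hb{\overline{H}}
\def\Mb{\overline{M}}
\def\Hh{\widehat{H}}
\def\Hs{H^{\sharp}}
\def\ub{\overline{u}}
\def\ul{\underline{u}}
\def\KK{\mathbb{K}}
\def\GG{\mathbb{G}}
\def\VV{\mathbb{V}}
\def\RR{\mathbb{R}}
\def\Arc{\mathcal{A}}

\title{Viable Control of the Ross--Macdonald Model\\
with a Limited Supply of Insecticide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Lara and Sepulveda Salcedo determined the states of the Ross--Macdonald model from which fumigation can keep the proportion of infected humans under a cap forever. Their theorem assumes that the maximal fumigation rate can be sustained indefinitely. We remove this assumption. Insecticide is drawn, in proportion to the mortality it causes, from a stock that is replenished at a constant, possibly zero, rate. We characterize the resulting three-dimensional viability kernel for all positive epidemiological parameters and all caps. Low and high caps give trivial kernels, and a new threshold divides the medium caps in two. At or above it, a state is viable exactly when spending the stock at once respects the cap, and the kernel is explicit. Below it, this rule fails whenever deliveries cannot sustain the maximal rate. A state is then viable exactly when some policy that spends, saves and spends again is viable; the saving phase may follow an explicit singular arc. We deduce that spending at once, which needs no epidemiological measurement, gives a peak at most twice the smallest possible one.
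\end{abstract}

\section{Introduction}

We study how to cap the proportion of humans infected by a mosquito-borne disease when insecticide is scarce. The decision maker must then choose when to fumigate, since what is sprayed today is not available tomorrow.

De Lara and Sepulveda Salcedo \cite{DS} formulated the capping problem for the Ross--Macdonald model as one of viability \cite{Aubin}, with no limit on the supply. Their main theorem \cite[Theorem~14]{DS} says that the viability kernel is the origin for a low cap, the whole constraint set for a high cap, and a region bounded by one orbit of maximal fumigation for a medium cap. Later works added uncertainty \cite{SD}, a cap on infected mosquitoes and robust invariant sets \cite{EALS}, and control by repellents \cite{Rashkov}. A general comparison theorem for kernels is given in \cite{DGV}. The explicit kernels of \cite{DS,EALS} reflect the fact that one constant control, the maximal one, is best from every state. With a limited supply, this control is no longer admissible.

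Limited resources have been treated analytically for directly transmitted diseases \cite{HD}. For the SIR model, the cost is minimized under a cap in \cite{MSW,AFG}, and the peak is minimized under a budget in \cite{MR1}; see \cite{MR2} for a class of planar systems. There the control acts directly on the capped variable, and the optimal intervention is postponed and then holds that variable at its ceiling. In the Ross--Macdonald model, the control reaches humans only through mosquitoes, and we find a different answer.

We add to the model of \cite{DS} a stock of insecticide, with linear consumption, constant deliveries and unlimited storage. Our main result, Theorem~\ref{th:main}, characterizes the viability kernel for every delivery rate and every cap. It contains the theorem of \cite{DS} as the case where deliveries sustain the maximal rate, and a one-off budget as the case of no deliveries. The kernel is explicit in three of four regimes. In the fourth, viability is reduced to the choice of two dates in an explicit family of policies; we determine these dates under additional conditions only. We know of no earlier characterization of this kernel. Our proof compares trajectories in the phase plane. This is a form of the Green's theorem method \cite{HL}, also used in \cite{MR1}, and it relies on a change of variable in the manner of Goh \cite{Goh}. The specific difficulties are that the stock must be nonnegative at all times, and that the singular control may violate both control bounds.

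Section~\ref{sec:problem} states the problem and describes the kernels associated with constant rates. Section~\ref{sec:kernel} characterizes the kernel under a limited supply, interprets it, and discusses viable controls. The Appendix contains the study of the singular curve.

\section{The viability problem}
\label{sec:problem}

We introduce in turn the model, the constraints, the equilibria and the monotonicity properties used in the proofs.

\subsection{The Ross--Macdonald model with a stock of insecticide}

Let $m$ and $h$ be the proportions of infected mosquitoes and humans. As in \cite{DS}, both populations have constant size, and the control is the mosquito mortality rate $u\in[\ul,\ub]$, where $\ul$ is the natural death rate. We choose the unit of the stock~$s$ so that fumigation consumes it at rate $u-\ul$, and we write the delivery rate as $c-\ul$. The dynamics is
\begin{equation}
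\label{eq:system}
\begin{aligned}
\dot m&=g_m(m,h,u)=A_mh(1-m)-um,\\
\dot h&=g_h(m,h)=A_hm(1-h)-\gamma h,\\
\dot s&=c-u .
\end{aligned}
\end{equation}
Thus $c$ is the mortality rate that deliveries alone can sustain. Throughout,
\[
A_m,\ A_h,\ \gamma>0,\qquad 0<\ul\le c\le\ub .
\]
The case $c=\ul$ is a one-off budget. When $c=\ub$ the stock never decreases, and we are in the setting of \cite{DS}. The square $[0,1]^2$ is invariant for $(m,h)$.

\subsection{Capping the proportion of infected humans}

Given a cap $\Hb\in(0,1)$, we require
\begin{equation}
\label{eq:constraints}
h(t)\le\Hb\quad\text{and}\quad s(t)\ge0\qquad\text{for all }t\ge0 .
\end{equation}

\begin{definition}
A measurable control with values in $[\ul,\ub]$ is \emph{viable} from $x_0=(m_0,h_0,s_0)\in[0,1]\times[0,\Hb]\times\RR_+$ if the solution of \eqref{eq:system} starting at $x_0$ satisfies \eqref{eq:constraints}. The \emph{viability kernel} $\KK$ is the set of states from which some control is viable.
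\end{definition}

All the controls that we construct are piecewise continuous, so restricting to such controls, as in \cite{DS}, gives the same kernel.

\subsection{Viable equilibria}

For $0\le h<1$, we put
\[
p(h)=\frac{A_mh}{c+A_mh},\qquad q(h)=\frac{\gamma h}{A_h(1-h)},\qquad
U(h)=\frac{A_mA_h}{\gamma}(1-h)-A_mh .
\]
Then $g_m(m,h,c)=-(c+A_mh)(m-p)$ and $g_h(m,h)=A_h(1-h)(m-q)$, and the point $(q(h),h)$ is an equilibrium for the rate $U(h)$. We also put
\[
R=\frac{A_mA_h}{\gamma c},\qquad
h^*=\frac{A_h-\gamma c/A_m}{A_h+\gamma},\qquad
\Hh=\frac{A_h}{A_h+\gamma},\qquad \Mb=q(\Hb).
\]
The function $U$ is decreasing and $U(h^*)=c$. We have $h^*>0$ if and only if $R>1$. In that case the endemic equilibrium for the rate $c$ is $(m^*,h^*)$, where $m^*=p(h^*)=q(h^*)$. For $0<h<1$,
\begin{equation}
\label{eq:qp}
1-\frac{q(h)}{p(h)}=\frac{h^*-h}{\Hh(1-h)} .
\end{equation}
We call the cap \emph{low} if $\Hb<h^*$, \emph{high} if $\Hb\ge\Hh$, and \emph{medium} otherwise. A medium cap is one for which $U(\Hb)\le c$ and $\Mb<1$.

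\subsection{Monotonicity properties and viability domains}

Where $g_h>0$, we use the \emph{level} $h$ as the independent variable, and primes denote derivatives with respect to $h$:
\begin{equation}
\label{eq:level}
m'=f_u(m,h)=\frac{g_m(m,h,u)}{g_h(m,h)},\qquad s'=\frac{c-u}{g_h(m,h)} .
\end{equation}
The slope $f_u$ decreases strictly with $u$. Let $y$ and $z$ solve the first equation with bounded controls $u_y\ge u_z$, not necessarily in $[\ul,\ub]$. Locally $(z-y)'\ge-L|z-y|$ for some constant $L$. Hence each of the inequalities $y\le z$ and $y<z$ persists as $h$ increases, and each of $y\ge z$ and $y>z$ persists as $h$ decreases. We refer to this as \emph{comparison}.

The next lemma is essentially \cite[Proposition~9]{DS}. We give a proof that includes the cases $\Hb=h^*$ and $R\le1$, which that proposition leaves out.

\begin{lemma}
\label{lem:constant}
Let the cap be medium and let $w\in[c,\ub]$. As $\varepsilon\downarrow0$, the solutions of $m'=f_w(m,h)$, $m(\Hb)=\Mb+\varepsilon$, decrease to a continuous decreasing function $\Gamma_w$ on $[0,\Hb]$. It solves the same equation on $[0,\Hb)$, and $\Gamma_w(\Hb)=\Mb$. Put
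\[
\VV_w=\{(m,h)\in[0,1]\times[0,\Hb] : m\le\Gamma_w(h)\}.
\]
\begin{enumerate}[(i)]
\item The set $\VV_w$ is invariant under every control $u(\cdot)\ge w$. So is the box $[0,\Mb]\times[0,\Hb]$.
\item A trajectory with $u(\cdot)\le w$ that starts in $([0,1]\times[0,\Hb])\setminus\VV_w$ crosses the cap in finite time. It stays outside $\VV_w$ up to and including that time.
\item If $w>c$, every solution $m\ge\Mb$ of $m'=f_w(m,h)$ that tends to $\Mb$ as $h\uparrow\Hb$ coincides with $\Gamma_w$, and it reaches $(\Mb,\Hb)$ in finite time.
\end{enumerate}
\end{lemma}

\begin{proof}
We have the identities
\begin{equation}
\label{eq:corner}
\begin{aligned}
g_h(m,h)&=A_h(1-h)(m-\Mb)+(A_h\Mb+\gamma)(\Hb-h),\\
-g_m(m,h,w)&=(w+A_mh)(m-\Mb)+A_m(1-\Mb)(\Hb-h)\\
&\qquad+\Mb\big(w-U(\Hb)\big).
\end{aligned}
\end{equation}
So $g_h>0$ and $f_w<0$ on $[\Mb,\infty)\times[0,\Hb]$, except at the corner $(\Mb,\Hb)$, and $f_w$ is bounded there outside any neighborhood of the corner. The solution $\Gamma^\varepsilon$ ending at $\Mb+\varepsilon$ therefore exists on $[0,\Hb]$ and is at least $\Mb+\varepsilon$. It is monotone in $\varepsilon$, and its limit solves the equation on $[0,\Hb)$ by dominated convergence. Continuity at $\Hb$ follows from $\Mb\le\Gamma_w\le\Gamma^\varepsilon$.

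(i) By \eqref{eq:corner}, the vector field does not point out of the box, which is thus invariant. A trajectory starting elsewhere in $\VV_w$ satisfies $m\le\Gamma_w(h)$, by comparison, as long as $m>\Mb$ and $h<\Hb$. When one of these two inequalities first fails, the trajectory is in the box.

(ii) Initially $m>\Gamma^\varepsilon(h)$ for some $\varepsilon>0$. By comparison this persists as long as $h\le\Hb$, and meanwhile $\dot h\ge A_h(1-\Hb)\varepsilon$.

(iii) Such a solution is an orbit along which $\dot m\le-(w-c)\Mb$. It reaches the corner in finite time, and only one orbit passes through a given point.
\end{proof}

For a medium cap, it follows that $\VV_c\times\RR_+\subset\KK\subset\VV_{\ub}\times\RR_+$.

\section{Characterization of the viability kernel}
\label{sec:kernel}

We treat the three kinds of caps separately.
\begin{description}
\item[L)] For a low cap, no initial stock is large enough, unless there is no infection (\S\ref{sec:low}).
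\item[H)] For a high cap, no stock is needed (\S\ref{sec:high}).
\item[M)] For a medium cap, both the size of the stock and the timing of its use matter (\S\ref{sec:medium}).
\end{description}

\subsection{When the cap on infected humans is low}
\label{sec:low}

A control may exceed $c$ on infinitely many time intervals, so comparison with a constant rate does not settle this case. We use a Lyapunov function of Volterra type instead.

\begin{proposition}
\label{pr:low}
If $\Hb<h^*$, then $\KK=\{(0,0)\}\times\RR_+$.
\end{proposition}

\begin{proof}
The control $u\equiv c$ is viable from $(0,0,s_0)$. Consider a viable trajectory with $(m_0,h_0)\ne(0,0)$. For $t>0$ we have $m,h>0$, and we can define
\[
\Psi=\ln m+\frac{A_mA_h}{\gamma^2}(\ln h-h)-s\le0,\qquad \rho=\frac{m}{q(h)} .
\]
The control cancels from the derivative of $\Psi$. Since $\rho+1/\rho\ge2$,
\[
\dot\Psi=\frac{A_mA_h}{\gamma}(1-h)\Big(\frac1\rho+\rho-1\Big)-A_mh-c
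\ge U(h)-c\ge U(\Hb)-c>0 .
\]
Hence $\Psi\to+\infty$, a contradiction.
\end{proof}

\subsection{When the cap on infected humans is high}
\label{sec:high}

\begin{proposition}
\label{pr:high}
If $\Hb\ge\Hh$, then $\KK=[0,1]\times[0,\Hb]\times\RR_+$, and every control that keeps $s\ge0$ is viable.
\end{proposition}

\begin{proof}
As observed in \cite{DS}, $g_h(m,\Hb)\le0$ for all $m\le1$, so no trajectory crosses the cap. The control $u\equiv c$ keeps $s\ge0$.
\end{proof}

\subsection{When the cap on infected humans is medium}
\label{sec:medium}

In this subsection the cap is medium. The result involves two policies.

\subsubsection*{The spending policy}

The \emph{spending policy} is $u=\ub$ while $s>0$, and $u=c$ once $s=0$.

For $(m,h)\in\VV_{\ub}$, let $T(m,h)$ be the time that the constant control $\ub$ takes to reach $\VV_c$. It is zero if $c=\ub$. Otherwise, $m>\Mb$ and $\dot m\le-(\ub-c)m$ until that time, so $T$ is finite and
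\begin{equation}
\label{eq:Tbound}
(\ub-c)\,T(m,h)\le\max\{0,\ln(m/\Mb)\}.
\end{equation}
By Lemma~\ref{lem:constant}(i) and (ii), the spending policy is viable exactly from the states in
\begin{equation}
\label{eq:G}
\GG=\{(m,h,s) : (m,h)\in\VV_{\ub},\ s\ge(\ub-c)\,T(m,h)\}.
\end{equation}

\subsubsection*{The singular curve and the saving policy}

We define the \emph{singular curve} by
\begin{equation}
\label{eq:S}
S(h)=\min\Big\{1,\ p(h)+\sqrt{p(h)\max\{0,p(h)-q(h)\}}\Big\},
\end{equation}
and we put $I=\{h\in[0,\Hb] : S(h)>\Gamma_c(h)\}$. By \eqref{eq:qp}, $S=p\le q\le\Mb$ at every $h\in[0,\Hb]$ outside $(0,h^*)$. So $I\subset(0,h^*)$, and $I$ is empty if $R\le1$; in that case we set $\Hs=0$.

If $R>1$, the \emph{singular control} is defined on $(0,h^*)$ by
\begin{equation}
\label{eq:v}
v(h)=c+\frac{g_m(S(h),h,c)-S'(h)\,g_h(S(h),h)}{S(h)},
\end{equation}
where $S'$ is the right derivative. It is the rate, admissible or not, for which $S'=f_v(S,h)$. The following lemma is proved in the Appendix.

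\begin{lemma}
\label{lem:singular}
Let $R>1$, and put
\[
\kappa=\frac{2\sqrt R}{1+\sqrt R},\qquad
v^*=c+\frac\gamma2\Big(m^*+\frac{h^*}{1-h^*}\Big).
\]
\begin{enumerate}[(i)]
\item There is a unique $h^\circ\in(0,h^*)$ such that $v<c$ on $(0,h^\circ)$ and $v>c$ on $(h^\circ,h^*)$. On the latter interval, $v$ increases strictly to $v^*$. Near $h^*$, we have $g_h(S(h),h)\ge\gamma h\sqrt{h^*-h}$.
\item Let $\Hs=\sup_{t\ge0}h(t)$ along the trajectory with $u\equiv c$ that starts at $(S(h^\circ),h^\circ)$. Then $h^*<\Hs<\Hh$ and $\Hs\le\kappa h^*$.
\item The set $I$ is nonempty if and only if $\Hb<\Hs$. It is then an interval $(h_1,h_2)$ containing $h^\circ$, on which $v$ is nondecreasing.
\end{enumerate}
\end{lemma}

The threshold $\Hs$ depends only on $A_m$, $A_h$, $\gamma$ and $c$. When $\Hb<\Hs$, there are levels $h_1\le h_-\le h^\circ\le h_+\le h_2$ such that
\[
v<\ul\ \text{ on }(h_1,h_-),\quad
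\ul\le v\le\ub\ \text{ on }(h_-,h_+),\quad
v>\ub\ \text{ on }(h_+,h_2).
\]
The \emph{singular arc} is $\Arc=\{(S(h),h) : h_-\le h<h_+\}$; it may be empty. The \emph{saving policy} applies $u=\ul$ until $(m,h)\in\Arc$, if this ever happens. It then follows $\Arc$ with $u=v(h)$, at most up to the level $h_+$. By Lemma~\ref{lem:singular}, this control is nondecreasing in time, and $\Arc$ is traversed in finite time.

A \emph{spend--save--spend policy}, with dates $0\le t_1\le t_2<\infty$, applies the spending policy on $[0,t_1)$, the saving policy on $[t_1,t_2)$, and the spending policy afterwards. Its control takes successively the values
\[
\ub,\quad c,\quad \ul,\quad v(h),\quad \ub,\quad c
\]
on six intervals, some of which may be empty.

\begin{proposition}
\label{pr:medium}
If $\Hs\le\Hb<\Hh$, then $\KK=\GG$. If $h^*\le\Hb<\Hs$, then $\KK$ is the set of states from which some spend--save--spend policy is viable; if moreover $c<\ub$, then $\KK\ne\GG$.
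\end{proposition}

We divide the proof into four lemmas. Lemma~\ref{lem:exchange} shows that moving a trajectory towards the singular curve saves insecticide. Lemma~\ref{lem:spend} shows that spending is best above that curve, and gives the first assertion. Lemmas~\ref{lem:three} and~\ref{lem:strict} give the other two.

A \emph{path} is a solution $(m,s)$ of \eqref{eq:level} with $u\in[\ul,\ub]$ and $\Gamma_c\le m\le1$. It is a \emph{viable path} if it is defined on an interval $[h_0,\Hb)$, with $s\ge0$ and $m\le\Gamma_{\ub}$. It then extends continuously by $m(\Hb)=\Mb$.

A viable trajectory that starts outside $\VV_c$ yields a viable path. Indeed, it stays in $\VV_{\ub}$. Until it meets $\VV_c$, we have $m>\Mb$ and $h<\Hb$, and $\dot h\ge\gamma(\Hb-h)$ by \eqref{eq:corner}. If it meets $\VV_c$ at a level below $\Hb$, we continue it along $\Gamma_c$ with $u=c$.

Along a path we put $\ell=\ln m-s$; hats and tildes on $m$, $s$ and $\ell$ distinguish the paths.

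\begin{lemma}
\label{lem:exchange}
Along every path, $\ell'=-F(m,h)$, where
\[
F(m,h)=\frac{c+A_mh}{A_h(1-h)}\cdot\frac{m-p(h)}{m\,(m-q(h))} .
\]
If $h<\Hb$, if $m,\tilde m\in[\Mb,1]$, and if $\tilde m$ lies between $m$ and $S(h)$, then $F(\tilde m,h)\ge F(m,h)$, with equality only when $\tilde m=m$.
\end{lemma}

\begin{proof}
By \eqref{eq:level}, $\ell'=g_m(m,h,c)/(m\,g_h(m,h))=-F(m,h)$. For $h<\Hb$ and $m\ge\Mb$, we have $m>\max\{p,q\}$ by \eqref{eq:corner}. The derivative $\partial_mF$ has the sign of
\[
m(m-q)-(m-p)(2m-q)=p(p-q)-(m-p)^2 .
\]
So, within $[\Mb,1]$, the function $F(\cdot,h)$ increases strictly for $m\le S(h)$ and decreases strictly for $m\ge S(h)$.
\end{proof}

\begin{lemma}
\label{lem:spend}
Let $(m,s)$ be a viable path and let $a\in[h_0,\Hb)$. Consider a state $(\hat m(a),a,\hat s(a))\notin\GG$ such that
\[
\hat s(a)\ge0,\qquad\hat m(a)\le m(a),\qquad\hat\ell(a)\le\ell(a).
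\]
From this state, the spending policy generates a path with $\hat m>\Gamma_c$ on $[a,\Hb]$, and $\hat m<S$ at some level. Moreover $\hat m\le m$ on $[a,e]$, where $e=\inf\{h\ge a:\hat m(h)<S(h)\}$.
\end{lemma}

\begin{proof}
The spending trajectory is not viable, so it reaches the cap without meeting $\VV_c$. In particular $\hat m(\Hb)>\Mb$. Put $e=\Hb$ if $\hat m\ge S$ throughout. We work on $[a,e)$, where $\hat m\ge S$.

While the control is $\ub$, comparison gives $S\le\hat m\le m$, and so $\hat\ell\le\ell$ by Lemma~\ref{lem:exchange}. Once the stock is exhausted, $\hat\ell=\ln\hat m$, whereas $\ell\le\ln m$. Thus
\begin{equation}
\label{eq:empty}
\ln\hat m-\ln m\le\hat\ell-\ell .
\end{equation}
Now $F(m,h)\le F(\hat m,h)$ wherever $\hat m\le m$, and $F$ is locally Lipschitz in $\ln m$. Hence, locally,
\[
(\hat\ell-\ell)'=F(m,h)-F(\hat m,h)\le L\max\{0,\ln\hat m-\ln m\}\le L\max\{0,\hat\ell-\ell\}.
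\]
By Gronwall's lemma $\hat\ell\le\ell$ persists, and \eqref{eq:empty} gives $\hat m\le m$. By continuity this holds on $[a,e]$. As $\hat m(\Hb)>\Mb=m(\Hb)$, we have $e<\Hb$.
\end{proof}

Applied to a state of $\KK\setminus\GG$ and to a viable path from it, Lemma~\ref{lem:spend} gives a level at which $\Gamma_c<\hat m<S$. Therefore $\KK=\GG$ when $I$ is empty, that is, when $\Hb\ge\Hs$.

\begin{lemma}
\label{lem:three}
If $h^*\le\Hb<\Hs$, some spend--save--spend policy is viable from each $x_0\in\KK$.
\end{lemma}

\begin{proof}
If $x_0\in\GG$, we take $t_1=t_2=0$. Otherwise $c<\ub$, and there is a viable path $(m,s)$ from $x_0$. We construct from $x_0$ a spend--save--spend path $(\tilde m,\tilde s)$ that reaches $\GG$ with $\tilde s\ge0$ on the way. At each level of the construction, $\tilde m$ will lie between $m$ and $S$, so that Lemma~\ref{lem:exchange} gives
\begin{equation}
\label{eq:better}
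\tilde\ell\le\ell .
\end{equation}
Comparison, together with $S\le\Gamma_c$ beyond $h_2$, yields two rules for any path.
\begin{description}
\item[(R1)] On $[h_1,h_-]$, a path that is at most $S$ remains so as $h$ increases.
\item[(R2)] On $[h_+,\Hb)$, a path that is at least $S$ remains so as $h$ increases.
\end{description}

\medskip\noindent
\emph{Step 1: when to start saving.}
We construct $\tilde m$ up to a level $a\in I$ at which one of the following holds:
\[
(\alpha)\ \ \tilde m(a)=m(a)\le S(a);\qquad
(\beta)\ \ \tilde m(a)=S(a)\le m(a)\text{ and }h_-\le a\le h_+ .
\]
Let $\hat m$ be the spending path from $x_0$, and let $e$ be as in Lemma~\ref{lem:spend}. Since $\Gamma_c(e)<\hat m(e)\le S(e)$, we have $e\in I$. If $e=h_0$, we start saving at once, and $(\alpha)$ holds with $a=h_0$.

If $e>h_0$, then $S\le\hat m\le m$ on $[h_0,e]$ and $\hat m(e)=S(e)$. By (R2), $e<h_+$. If $e\ge h_-$, we spend up to the level $e$ and start saving there; then $(\beta)$ holds with $a=e$.

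There remains the case $h_0<e<h_-$. Let $a$ be the first level in $[e,h_-]$ at which $m=S$, or $a=h_-$ if there is none. Then $m(a)\ge S(a)$. Solve $y'=f_{\ul}(y,h)$ backward from $y(a)=S(a)$. By comparison, $y\ge S$ on $[e,a]$, and $y\le m$ as far back as $y$ is continued. Since $y(e)\ge\hat m(e)$ and $m(h_0)=\hat m(h_0)$, there is a largest $d\in[h_0,e]$ with $y(d)=\hat m(d)$. We spend up to the level $d$ and start saving there. The arc $\Arc$ has no point below the level $a$, so $\tilde m=y$ on $[d,a]$. Then $S\le\tilde m\le m$ on $[h_0,a]$, and $(\alpha)$ or $(\beta)$ holds.

In every case, saving starts outside $\VV_c$. By Lemma~\ref{lem:constant}(ii),
\begin{equation}
\label{eq:outside}
\tilde m>\Gamma_c\quad\text{as long as the control $\ul$ is kept, the level $\Hb$ included.}
\end{equation}

\medskip\noindent
\emph{Step 2: the saving phase.}
Put $b_0=\max\{a,h_+\}$ and, ignoring the sign of the stock for now, run the saving policy up to the level $b_0$. Then
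\begin{equation}
\label{eq:between}
\min\{m,S\}\le\tilde m\le S
\end{equation}
on $[a,b_0]$. Indeed, in case $(\beta)$ we have $\tilde m=S$. In case $(\alpha)$, comparison gives $\tilde m\ge m$ while the control is $\ul$. Moreover $\tilde m\le S$ up to $h_-$ by (R1), and on $[h_-,h_+)$ the path follows $S$ from its first contact with it. Note that \eqref{eq:between} places $\tilde m$ between $m$ and $S$.

\medskip\noindent
\emph{Step 3: when to stop saving, if $m(b_0)\ge S(b_0)$.}
Here $\tilde m(b_0)=S(b_0)$. We stop saving at the largest level $j\le b_0$ up to which $\tilde s\ge0$, and we check that the state reached is in $\GG$.
\begin{itemize}
\item Let $j<b_0$. During the saving phase, the stock decreases only on $\Arc$ and beyond $h^\circ$. Thus $j\ge h^\circ$, $\tilde m(j)=S(j)$ and $\tilde s(j)=0$. By \eqref{eq:better}, $\ln\tilde m(j)=\tilde\ell(j)\le\ell(j)\le\ln m(j)$. From this state the spending policy is $u\equiv c$. Its path never passes below $S$, since $v>c$ on $(j,h_2)$. By Lemma~\ref{lem:spend}, the state is in $\GG$.
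\item Let $j=b_0<\Hb$. Then $\tilde m(j)=S(j)\le m(j)$ and $\tilde\ell(j)\le\ell(j)$. By (R2) and Lemma~\ref{lem:spend}, the state is in $\GG$.
\item Let $j=b_0=\Hb$. Then $h_+=h_2=\Hb$ and $\tilde m(\Hb)=S(h_2)=\Mb$. By \eqref{eq:outside} the path has met $\Arc$, so it reaches $(\Mb,\Hb)\in\VV_c$ in finite time.
\end{itemize}

\medskip\noindent
\emph{Step 4: when to stop saving, if $m(b_0)<S(b_0)$.}
Let $b\in(b_0,h_2]$ be the first level after $b_0$ at which $m=S$. Let $z$ solve $z'=f_{\ub}(z,h)$ backward from $z(b)=S(b)$, with $z=\Gamma_{\ub}$ if $b=\Hb$. Then $z\ge m$ on $[h_0,b]$, by comparison or by the definition of a viable path.

We also have $z\le S$ on $[b_0,b]$. Indeed, suppose that $S(h)<z(h)$ for some $h\in[b_0,b)$. The solution with control $\ub$ issued from $(S(h),h)$ stays between $S$ and $z$, which agree at $b$. By uniqueness, or by Lemma~\ref{lem:constant}(iii) if $b=\Hb$, it coincides with $z$. This is a contradiction.

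We have $\tilde m(a)\le m(a)\le z(a)$. We claim that the saving path meets $z$ at a first level $j\in[a,b]$, and that $j<\Hb$. If the path meets $\Arc$, then $\tilde m(b_0)=S(b_0)\ge z(b_0)$, so $j\le b_0$. If it does not, we are in case $(\alpha)$, because $(\beta)$ would force $a=h_+=b_0$ and $m(b_0)\ge S(b_0)$. The saving policy then keeps $u=\ul$ beyond $b_0$, and $\tilde m\ge m$ from $a$ on. Hence $\tilde m(b)\ge z(b)$, with strict inequality if $b=\Hb$ by \eqref{eq:outside}. The claim follows.

We stop saving at the level $j$ and apply $\ub$, so that now $\tilde m=z$ on $[j,b]$. The new path is at most the saving path on $[a,b_0]$, and at most $z$ on $[a,b]$. Since also $z\ge m$, it satisfies \eqref{eq:between} on the whole of $[a,b]$. By \eqref{eq:better}, at every level of $[j,b]$ below $\Hb$,
\[
\tilde s=\ln z-\tilde\ell\ge\ln m-\ell=s\ge0 .
\]
So this last arc obeys the spending policy. During the saving phase the control is nondecreasing, so the stock is a concave function of time. It is nonnegative at both ends of that phase, hence throughout.

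If $b=\Hb$, the path reaches $(\Mb,\Hb)\in\VV_c$ in finite time. If $b<\Hb$, then $\tilde m(b)=m(b)=S(b)$ and $\tilde\ell(b)\le\ell(b)$, so the state at the level $b$ is in $\GG$ by (R2) and Lemma~\ref{lem:spend}.
\end{proof}

\begin{lemma}
\label{lem:strict}
If $h^*\le\Hb<\Hs$ and $c<\ub$, then $\KK\ne\GG$.
\end{lemma}

\begin{proof}
Fix $b\in I$ and put $Q=(\Gamma_c(b),b)$. Take $(m_0,h_0)$ shortly before $Q$ on the orbit of the control $\ub$, and put $s_0=(\ub-c)T(m_0,h_0)$. The spending path $(m,s)$ from $(m_0,h_0,s_0)$ reaches $Q$ with zero stock, and then follows $\Gamma_c$.

From the same state, let $(\tilde m,\tilde s)$ use the control $c$ up to the level $b$, and then $\ub$ until it meets $\Gamma_c$, at a level $b_1$. Since $f_{\ub}<f_c$ at $Q$, this level exists for $h_0$ close to $b$, and both paths remain close to $Q$ until then. Thus $m<\tilde m<S$ on $(h_0,b_1)$, and $m(b_1)=\tilde m(b_1)$. Lemma~\ref{lem:exchange} gives $\tilde s(b_1)>s(b_1)=0$. As $\tilde s$ is nonincreasing, the state $(m_0,h_0,s_0-\tilde s(b_1))$ belongs to $\KK\setminus\GG$.
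\end{proof}

This completes the proof of Proposition~\ref{pr:medium}.

\subsection{Epidemiological interpretation}

Propositions~\ref{pr:low}, \ref{pr:high} and~\ref{pr:medium} together give our main result.

\begin{theorem}
\label{th:main}
Let $A_m,A_h,\gamma>0$, $0<\ul\le c\le\ub$ and $0<\Hb<1$. Let $\Hs$ be given by Lemma~\ref{lem:singular} if $R>1$, and let $\Hs=0$ otherwise. The viability kernel of \eqref{eq:system}--\eqref{eq:constraints} is as follows.
\begin{description}
\item[L)] If $\Hb<h^*$, then $\KK=\{(0,0)\}\times\RR_+$.
\item[H)] If $\Hb\ge\Hh$, then $\KK=[0,1]\times[0,\Hb]\times\RR_+$.
\item[M$^+$)] If $\Hs\le\Hb<\Hh$, then
\[
\KK=\GG=\{(m,h,s) : (m,h)\in\VV_{\ub},\ s\ge(\ub-c)\,T(m,h)\},
\]
and the spending policy is viable from every state of $\KK$.
\item[M$^-$)] If $h^*\le\Hb<\Hs$, a state belongs to $\KK$ if and only if some spend--save--spend policy is viable from it. The inclusion $\GG\subset\KK$ is strict if and only if $c<\ub$.
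\end{description}
\end{theorem}

For $c=\ub$, both medium cases give $\KK=\VV_{\ub}\times\RR_+$, and we recover \cite[Theorem~14]{DS}. For $c<\ub$, the cases read as follows.
\begin{description}
\item[L)] The lowest cap that can be met in the presence of infection is set by the deliveries. It cannot be lowered by a larger initial stock, a larger maximal rate, or pulsed fumigation.
\item[H)] The cap is met without fumigation.
\item[M)] The supply costs no viable state once the initial stock is large enough: by \eqref{eq:Tbound}, a stock of $\ln(1/\Mb)$ suffices on the whole kernel $\VV_{\ub}$ of \cite{DS}. With a smaller stock, holding insecticide back is useless in case M$^+$, and it is necessary from some states in case M$^-$.
\end{description}

The spending policy depends neither on the cap nor on $(m,h)$. The theorem bounds what is lost by always using it.

\begin{corollary}
Fix an initial state in $[0,1]\times[0,1)\times\RR_+$. Let $\Pi$ be the infimum of the peak $\sup_{t\ge0}h(t)$ over the controls that keep $s\ge0$, and let $\Pi_{\rm sp}$ be the peak under the spending policy. Then $\Pi_{\rm sp}\le\max\{\Pi,\Hs\}$. In particular, $\Pi_{\rm sp}=\Pi$ if $R\le1$, and
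\[
\Pi_{\rm sp}\le\frac{2\sqrt R}{1+\sqrt R}\;\Pi\qquad\text{if }R>1 .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{pr:high}, $\Pi<1$. For every cap with $\max\{\Pi,\Hs\}<\Hb<1$, the state is in $\KK$ and we are in case M$^+$ or H. Hence $\Pi_{\rm sp}\le\Hb$, which proves the first inequality. If $R>1$ and $(m_0,h_0)\ne(0,0)$, case L gives $\Pi\ge h^*$, so $\Hs\le\kappa\Pi$ by Lemma~\ref{lem:singular}(ii). If $(m_0,h_0)=(0,0)$, both peaks are zero.
\end{proof}

For example, the estimates in \cite[Table~2]{DS} for the 2013 dengue outbreak in Cali give $A_m\approx0.05155$, $A_h\approx0.07972$, $\gamma=0.1$ and $\ul=0.0333$ per day. A cap of $1\%$ then requires $c\ge U(0.01)\approx0.0402$. Whatever the deliveries, $R\le1.235$, so in this model the spending policy exceeds the smallest peak by at most $5.3\%$ of its value.

\subsection{Viable controls}

With an unlimited supply, fumigation can wait until the state reaches the frontier of $\VV_{\ub}$, as proposed in \cite{EALS}. Item~(i) below shows that such waiting can destroy viability when the supply is limited. Item~(ii) shows that the singular arc cannot be dispensed with. Item~(iii) gives both dates, in particular, whenever $\ul\le v\le\ub$ on $I$.

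\begin{proposition}
Let $c<\ub$.
\begin{enumerate}[(i)]
\item In case M$^+$, let $(m_0,h_0)\in\VV_{\ub}\setminus\VV_c$ and $s_0=(\ub-c)T(m_0,h_0)$. Every viable control equals $\ub$ almost everywhere until $\VV_c$ is reached.
\item In case M$^-$, suppose that $h_+=h_2$, which holds if $\ub\ge v^*$. Let $h_0\in[h^\circ,h_2)$ and $m_0=S(h_0)$. Then $(m_0,h_0,s_0)\in\KK$ if and only if
\[
s_0\ge\int_{h_0}^{h_2}\frac{v(h)-c}{g_h(S(h),h)}\,dh .
\]
In case of equality, every viable trajectory follows $\Arc$ up to the level $h_2$.
\item In case M$^-$, let $x_0\in\KK\setminus\GG$, and let $e$ be the infimum of the levels at which the spending path is below $S$. There is a viable spend--save--spend policy with the following two properties. If $e=h_0$ or $e\ge h_-$, saving starts at the level $e$. If $h_+=h_2$, saving lasts as long as it is defined and keeps $s\ge0$.
\end{enumerate}
\end{proposition}

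\begin{proof}
For (i), let $(\tilde m,\tilde s)$ be the spending path. For (ii), let $\tilde m=\max\{S,\Gamma_c\}$, with initial stock equal to the integral. In both cases this is a viable path that ends with zero stock. Let $(m,s)$ be any viable path from $(m_0,h_0,s_0)$. Then $\tilde m$ lies between $m$ and $S$: in (i) because $S\le\Gamma_c\le\tilde m\le m$, and in (ii) because $m\ge\Gamma_c$. Integrating $\ell'-\tilde\ell'$ and using $m(\Hb)=\tilde m(\Hb)$, we get
\[
s_0-\tilde s(h_0)\ge\int_{h_0}^{\Hb}\big(F(\tilde m,h)-F(m,h)\big)\,dh\ge0 .
\]
If $s_0=\tilde s(h_0)$, Lemma~\ref{lem:exchange} forces $m=\tilde m$. This proves (i) and (ii).

The policy built in the proof of Lemma~\ref{lem:three} satisfies (iii). The first property is Step~1. If $h_+=h_2$, then $b_0=h_2$ and $m(b_0)\ge\Gamma_c(b_0)=S(b_0)$, so Step~3 applies and gives the second.
\end{proof}

\section{Conclusion}

We have extended the characterization of the viability kernel in \cite{DS} from an unlimited supply of insecticide to a stock with any constant delivery rate. The delivery rate replaces the maximal fumigation rate in the condition for a nontrivial kernel. For medium caps, the threshold $\Hs$ separates those for which immediate spending is always right from those for which one saving phase may be needed. A second saving phase is never needed.

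We have not determined the two dates in general when the singular control violates the control bounds; they are then left to a search over two parameters. Seasonal deliveries, limited storage and nonlinear consumption are outside the scope of our proofs.

\appendix
\section{Appendix: the singular curve}

We prove Lemma~\ref{lem:singular} in six steps. On $(0,h^*)$ we put
\[
\theta=\sqrt{1-q/p}\in(0,1),\qquad k=\frac h{1-h},\qquad S_0=p(1+\theta),\qquad D=h\frac{d}{dh},
\]
so that $S=\min\{1,S_0\}>p>q$. From $D\ln p=1-p$ and $D\ln q=1+k$, we obtain
\begin{equation}
\label{eq:D}
D\theta=-\frac{(1-\theta^2)(p+k)}{2\theta},\qquad
D\ln S_0=1-p-\frac{(1-\theta)(p+k)}{2\theta}.
\end{equation}

\medskip\noindent
\emph{Step 1: the shape of $S$.}
Let $P=A_m/(A_m+c)$. Since $R(1-\theta^2)=(c+A_mh)/(c(1-h))$, we have
\[
p=P\Big(1-\frac1{R(1-\theta^2)}\Big),\qquad
S_0=P\Big(1+\theta-\frac1{R(1-\theta)}\Big),
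\]
and $m^*=P(1-1/R)$. As $h$ increases, $\theta$ decreases from $\sqrt{1-1/R}$ to $0$. The function $S_0$ is strictly concave in $\theta$. Its maximum is attained at the interior point $\theta=1-R^{-1/2}$, and equals $2P(1-R^{-1/2})=\kappa m^*$. So there are levels $0<\eta_1\le\eta_2<h^*$ such that $S<1$ and $S'>0$ on $(0,\eta_1)$, $S=1$ on $(\eta_1,\eta_2)$, and $S<1$ and $S'<0$ on $(\eta_2,h^*)$.

\medskip\noindent
\emph{Step 2: a formula for $v$.}
On $(\eta_1,\eta_2)$, formula \eqref{eq:v} gives $v=0$. Where $S<1$, we have $1-p\ge\theta p$, and we put
\[
N=(c+A_mh)\frac\theta{1+\theta},\qquad Y=\gamma(1-p)\frac\theta{1-\theta}.
\]
Then $g_m(S,h,c)=-SN$ and $g_h(S,h)=\gamma h\theta/(1-\theta)=hY/(1-p)$. By \eqref{eq:v} and \eqref{eq:D},
\begin{gather}
v=c-N-Y+\frac\gamma2(p+k),\label{eq:vformula}\\
D\ln N=p-\frac{(1-\theta)(p+k)}{2\theta^2},\qquad
D\ln Y=-p-\frac{(1+\theta)(p+k)}{2\theta^2}.\label{eq:NY}
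\end{gather}
Since $p+k$ is increasing, $v'>0$ wherever $D(N+Y)\le0$. This is so, in particular, wherever $DN\le0$.

\medskip\noindent
\emph{Step 3: proof of (i).}
On $(0,\eta_2)$ we have $S'\ge0$, so $v<c$ by \eqref{eq:v}. On $(\eta_2,h^*)$, the inequality $D\ln S_0<0$ gives
\[
(1-\theta)(p+k)>2\theta(1-p)\ge2\theta^2p .
\]
Hence $DN<0$, and $v$ is strictly increasing there. By \eqref{eq:vformula}, $v\to v^*>c$ as $h\uparrow h^*$. This gives $h^\circ\in[\eta_2,h^*)$. Finally, on $(\eta_2,h^*)$ we have $g_h(S,h)\ge\gamma h\theta\ge\gamma h\sqrt{h^*-h}$ by \eqref{eq:qp}.

\medskip\noindent
\emph{Step 4: the set $I$.}
By comparison and (i), the inequality $S>\Gamma_c$ persists as $h$ increases up to $h^\circ$, and as $h$ decreases down to $h^\circ$. So the open set $I$ is either empty or an interval containing $h^\circ$. It is nonempty exactly when $(S(h^\circ),h^\circ)\notin\VV_c$. By Lemma~\ref{lem:constant}, this means that $\Hb<\Hs$.

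\medskip\noindent
\emph{Step 5: monotonicity of $v$ on $I$.}
At $\eta_1$ and $\eta_2$, the slope $S'$ can only jump down, so $v$ can only jump up. In view of Steps 2 and 3, it remains to prove that $v'>0$ at each $h\in I\cap(0,\eta_1)$. If $\theta\le1/2$, then $1-\theta\ge2\theta^2$ and $DN\le0$ by \eqref{eq:NY}. We thus suppose that $\theta>1/2$.

Since $S(h)>\Mb\ge m^*$, the number $r=(S(h)-m^*)/(h^*-h)$ is positive. We claim that
\begin{equation}
\label{eq:slope}
-f_c(S(h),h)<r .
\end{equation}
Consider the segment $\Lambda(\eta)=m^*+r(h^*-\eta)$, for $h\le\eta<h^*$. The identities \eqref{eq:corner}, written for the cap $h^*$, give
\[
-f_c(\Lambda(\eta),\eta)=\frac{(c+A_m\eta)\,r+A_m(1-m^*)}{A_h(1-\eta)\,r+A_hm^*+\gamma},
\]
which increases with $\eta$. If \eqref{eq:slope} failed, we would have $\Lambda'\ge f_c(\Lambda,\eta)$ throughout, so that $\Lambda$ would correspond to a control at most $c$. By comparison, the orbit of the control $c$ from $(S(h),h)$ would stay at most $\Lambda$, which tends to $m^*$. But this orbit starts outside $\VV_c$, so by Lemma~\ref{lem:constant}(ii) it reaches the level $h^*$ with $m>\Mb\ge m^*$. This proves \eqref{eq:slope}.

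By Step 2, $-f_c(S,h)=SN(1-p)/(hY)$. Also $S-m^*<S-p=S\theta/(1+\theta)$. By \eqref{eq:qp}, $h/(h^*-h)=k/(\Hh\theta^2)=(q+k)/\theta^2<(p+k)/\theta^2$. With $p\le(1-p)/\theta$, the inequality \eqref{eq:slope} therefore yields
\[
\frac{Np}{Y}\le\frac{N(1-p)}{\theta Y}<\frac{p+k}{\theta^2(1+\theta)}<\frac{(1+\theta)(p+k)}{2\theta^2},
\]
where the last step uses $(1+\theta)^2>2$. By \eqref{eq:NY}, $D(N+Y)<0$. This completes the proof of (iii).

\medskip\noindent
\emph{Step 6: proof of (ii).}
For the cap $\Hb=h^*$, the identities \eqref{eq:corner} show that $f_c$ is bounded on $[m^*,\infty)\times[0,h^*)$. Thus $\Gamma_c(h)-m^*=O(h^*-h)$. On the other hand, $S(h)-m^*=p\theta+O(h^*-h)$ near $h^*$, and $\theta\ge\sqrt{h^*-h}$. So $I$ is nonempty for this cap, and $h^*<\Hs$ by Step~4.

Let $\varphi(M)=A_hM/(A_hM+\gamma)$ be the inverse of $q$. By Lemma~\ref{lem:constant}(i), each box $[0,M]\times[0,\varphi(M)]$ with $m^*\le M<1$ is invariant under $u\equiv c$. The trajectory that defines $\Hs$ has $h<\Hh=\varphi(1)$ at all times, and $m<1$ at positive times. It lies in such a box from time $1$ on, so $\Hs<\Hh$.

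If $\kappa m^*<1$, this trajectory starts in the box with $M=\kappa m^*$, by Step~1, and so $\Hs\le\varphi(\kappa m^*)$. If $\kappa m^*\ge1$, the same bound follows from $\Hs<\varphi(1)$. Since $\varphi$ is concave and $\varphi(0)=0$, we conclude that $\Hs\le\kappa\varphi(m^*)=\kappa h^*$.
\qed

\end{document}
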